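\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Worst-Case Parameter Overshoot of\\ Distributed Adaptive Estimation in Sensor Networks\\ with an Unknown Input Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a node's parameter error can grow when the normalized adaptive law of Wafi, Montazeri Hedesh and Siami is run on neighbor information, without its network-wide Laplacian inverse. We consider a disturbance-free discrete-time source with a known state matrix, an unknown input matrix and at least two shared inputs. The nodes use a gain in $(0,1]$ and start from a common guess. The worst-case overshoot of a node is shown to be the largest expected partial sum of a bounded power series, stopped when a random walk reaches the source. On every balanced, source-reachable network with $m>400$ nodes, it is at most Landau's constant $G_{m-1}=\pi^{-1}\log m+O(1)$, and only the directed path attains this value. For $m\le400$ it is below $3$. The proof rests on an extension of Landau's inequality in which the degree of a real Blaschke product replaces the length of the sum. Over undirected networks, the worst case drops to $(\pi^{-1}+o(1))\log\log m$. If the state matrix is also unknown, the bounds hold on finite horizons to first order in the uncertainty.
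\end{abstract}

\section{Introduction}
In distributed adaptive estimation, sensing nodes track a source whose model is partly unknown, although most of them never observe it. Such a node learns from the estimates of its neighbors, which are still learning themselves. Its model can therefore get worse before it gets better.

Wafi, Montazeri Hedesh and Siami \cite{WHS} give a discrete-time normalized law for which this does not happen. The proof of their Lemma~1 shows that, without disturbances, the parameter error of every node is nonincreasing. Their law obtains its prediction mismatch by applying the inverse of the augmented Laplacian to a vector of residuals. Given the state matrix of the source, each residual can be computed from in-neighbors. The inverse, however, needs data from every upstream node at every step.

Laws that use only neighbor errors have been studied for uncertain autonomous leaders \cite{WZC} and, recently, for nonlinear sources without input sharing \cite{WS,W}. These works address convergence and boundedness through network-level Lyapunov functions. For a single node this approach can be very conservative. If $m$ nodes start with the same error, monotonicity of a weighted sum of squared node errors cannot by itself certify an amplification below $\sqrt m$ at every node. General estimates for bounded analytic functions of $m\times m$ contractions are of order $m$ \cite{Nik}.

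This motivates a question that, to our knowledge, has not been asked. \emph{If the inverse Laplacian in \cite{WHS} is replaced by a fixed number of neighbor exchanges, by what factor can a node's parameter error grow, and which network is the worst?} We answer it for a disturbance-free source with a known state matrix and $p\ge2$ shared inputs, for gains in $(0,1]$ and a common initial guess.

\textbf{The main contributions are:}
\begin{enumerate}[leftmargin=*]
\item An exact formula for the overshoot of each node in terms of a hitting time, with a necessary and sufficient test for the absence of overshoot;
\item An extension of Landau's inequality: for $\ell\ge400$, \emph{every} partial sum of the coefficients of a real Blaschke product of degree at most $\ell$ is bounded by $G_\ell$;
\item For directed networks: the bound $\max\{3,G_{m-1}\}$, independent of the weights, with the directed path as the unique worst network when $m>400$;
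\item For undirected networks: the worst-case growth $\pi^{-1}\log\log m$, including the leading constant;
\item A first-order, finite-horizon extension to sources with both matrices unknown.
\end{enumerate}

Several ingredients are classical. The lossless view of gradient adaptation appears in \cite{SR}. The factorization that produces our worst inputs is the paraunitary lattice factorization \cite{Vai}, also used in quantum signal processing \cite{Haah}. Landau \cite{Lan} bounded partial sums of a prescribed length, and recent variants treat polynomials \cite{Tech} and short segments \cite{Kov}. Landau's bound suffices for the path at unit gain. Cycles and smaller gains produce sums of unbounded length, and this is what contributions 2--4 overcome. The closest extremal result for Markov chains that we know is that of Aldous and Shepp \cite{AS}, in which a path minimizes the relative variance of an absorption time.

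\textbf{Notations.} $I_p$ is the identity, $\mathbf 1_m$ the vector of ones, $\otimes$ the Kronecker product, $\rho(\cdot)$ the spectral radius and $\|\cdot\|_F$ the Frobenius norm. A bar stacks node quantities vertically. $\mathcal B$ is the set of power series $f(\zeta)=\sum_jf_j\zeta^j$ with real coefficients and $|f|\le1$ on the open unit disc, and $\sigma_t(f)\coloneqq f_0+\dots+f_t$. A Blaschke product is \emph{real} if it lies in $\mathcal B$.

\section{Communication Network}
We use the network model of \cite{WHS}. Agent $0$ is the source and agents $1,\dots,m$ are sensing nodes. Node $i$ gives weight $w_{ij}\ge0$ to agent $j$. Put $\mathbb A_m\coloneqq[w_{ij}]_{i,j=1}^m$ and $\mathbb L\coloneqq I_m-\mathbb A_m$. The following assumption holds throughout.

\begin{assumption}[Balance and source reachability]
For every sensing node $i$, $\sum_{j=0}^mw_{ij}=1$, and a directed path of positive weights leads from the source to $i$.
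\end{assumption}

Thus $\mathbb A_m$ is substochastic, $\rho(\mathbb A_m)<1$ and $\mathbb L^{-1}=\sum_{j\ge0}\mathbb A_m^j$. The \emph{directed path} has $w_{i,i-1}=1$ for all $i$, up to relabeling. We call a network \emph{undirected} if there are $d_1,\dots,d_m\in[1,m]$ with
\begin{equation}\label{eq:undirected}
d_iw_{ij}=d_jw_{ji},\qquad 1\le i,j\le m .
\end{equation}
This covers symmetric weights. It also covers equal weights on all in-neighbors when the links between sensing nodes are two-way.

\section{Problem Formulation}
The source and the observers are those of \cite{WHS}, without disturbance:
\begin{subequations}
\begin{align}
x_{0,k+1}&=A_0x_{0,k}+B_0u_k,\\
x_{i,k+1}&=S_ix_{i,k}+(\hat A_{i,k}-S_i)z_{i,k}+\hat B_{i,k}u_k,\qquad z_{i,k}=\sum\nolimits_{j=0}^mw_{ij}x_{j,k}.
\end{align}
\end{subequations}
Here $x_{i,k}\in\mathbb R^n$. The input $u_k\in\mathbb R^p$ and a nominal pair $(A_\ast,B_\ast)$ are known to all nodes. Define
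\[
e_{i,k}\coloneqq x_{i,k}-z_{i,k},\qquad
\epsilon_{i,k+1}\coloneqq(\hat A_{i,k}-A_0)z_{i,k}+(\hat B_{i,k}-B_0)u_k,\qquad
\mathbf S\coloneqq\diag\{S_i\}.
\]
The tracking error $\bar\xi_k\coloneqq\bar x_k-\mathbf 1_m\otimes x_{0,k}$ satisfies $\bar e_k=(\mathbb L\otimes I_n)\bar\xi_k$ and $\bar\xi_{k+1}=\mathbf S\bar e_k+(\mathbb A_m\otimes A_0)\bar\xi_k+\bar\epsilon_{k+1}$. Hence, as in \cite{WHS},
\begin{equation}\label{eq:error}
\bar e_{k+1}=\mathcal S\bar e_k+(\mathbb L\otimes I_n)\bar\epsilon_{k+1},\qquad
\mathcal S\coloneqq(\mathbb L\otimes I_n)\mathbf S+\mathbb A_m\otimes A_0 .
\end{equation}
The law of \cite{WHS} solves \eqref{eq:error} for $\bar\epsilon_{k+1}$. We keep only $r\ge1$ terms of the series for $\mathbb L^{-1}$ and use
\begin{equation}\label{eq:residual}
\bar\varrho_{k+1}\coloneqq\bigl[(I_m+\mathbb A_m+\dots+\mathbb A_m^{r-1})\otimes I_n\bigr](\bar e_{k+1}-\mathcal S_\ast\bar e_k),
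\end{equation}
where $\mathcal S_\ast$ is $\mathcal S$ with $A_\ast$ in place of $A_0$. For $r=1$ this reads
\[
\varrho_{i,k+1}=e_{i,k+1}-S_ie_{i,k}-\sum\nolimits_{j=1}^mw_{ij}(A_\ast-S_j)e_{j,k}.
\]
Each further term costs one more exchange with in-neighbors.

\subsection{Problem 1: Unknown Input Matrix}
Let $\hat A_{i,k}\equiv A_\ast=A_0$. With constants $\gamma,\varphi>0$, node $i$ runs
\begin{equation}\label{eq:law}
\hat B_{i,k+1}=\hat B_{i,k}-\gamma\,\varrho_{i,k+1}u_k^\top/N_k,\qquad N_k\coloneqq\max\{\varphi,\|u_k\|^2\}.
\end{equation}
Write $\Psi_{i,k}\coloneqq\hat B_{i,k}-B_0$.

\textbf{Main objective}: Suppose that all nodes start from the guess $B_\ast$, so that $\Psi_{i,0}=\Psi_\ast\coloneqq B_\ast-B_0$. Determine the \emph{overshoot}
\begin{equation}
\kappa_i\coloneqq\sup\bigl\{\|\Psi_{i,k}\|_F/\|\Psi_\ast\|_F:\ \Psi_\ast\ne0,\ k\ge0,\ u_0,\dots,u_{k-1}\in\mathbb R^p\bigr\}\ \ge1,
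\end{equation}
and its largest value over networks with $m$ sensing nodes.

\subsection{Problem 2: Unknown State and Input Matrices}
Let $\hat\Xi_{i,k}\coloneqq[\hat A_{i,k},\hat B_{i,k}]$ and $\eta_{i,k}\coloneqq[z_{i,k}^\top,u_k^\top]^\top$. Node $i$ runs
\begin{equation}\label{eq:law2}
\hat\Xi_{i,k+1}=\hat\Xi_{i,k}-\gamma\,\frac{\varrho_{i,k+1}\eta_{i,k}^\top}{\max\{\varphi,\|\eta_{i,k}\|^2\}},\qquad\hat\Xi_{i,0}=[A_\ast,B_\ast].
\end{equation}

\textbf{Main objective}: Determine the overshoot of $\Xi_{i,k}\coloneqq\hat\Xi_{i,k}-[A_0,B_0]$ to first order in the uncertainty.

\section{Overshoot for Problem 1}

\subsection{Error Dynamics and Convergence}
By \eqref{eq:error} and \eqref{eq:residual}, $\bar\varrho_{k+1}=[(I_m-\mathbb A_m^r)\otimes I_n]\bar\Psi_ku_k$. With $\Pi_k\coloneqq u_ku_k^\top/N_k$, the law \eqref{eq:law} becomes
\begin{equation}\label{eq:rec}
\bar\Psi_{k+1}=\bar\Psi_k(I_p-\Pi_k)+(\mathcal T\otimes I_n)\bar\Psi_k\Pi_k,\qquad
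\mathcal T\coloneqq(1-\gamma)I_m+\gamma\mathbb A_m^r .
\end{equation}
The law of \cite{WHS} corresponds to $r\to\infty$, where the nodes decouple. A standard Lyapunov argument shows when the truncation preserves convergence.

\begin{proposition}\label{prop:conv}
Let $\mathcal S$ be Schur-stable. Under \eqref{eq:law}, $\bar e_k\to0$ for all bounded inputs and all initial conditions if and only if $\rho(\mathcal T)<1$. This condition holds whenever $0<\gamma\le1$.
\end{proposition}

From now on $0<\gamma\le1$, and we study the transient.

\subsection{Overshoot of a Given Network}
The matrix $\mathcal T$ is substochastic. It defines a random walk on the sensing nodes, with the missing probability sent to the source. Let $\tau_i\ge1$ be the time at which the walk started at $i$ reaches the source, and let $a_j\coloneqq\mathsf P(\tau_i>j)=[\mathcal T^j\mathbf 1_m]_i$. The $a_j$ decay geometrically, so every bounded analytic $f$ satisfies
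\begin{equation}\label{eq:stop}
[f(\mathcal T)\mathbf 1_m]_i=\sum\nolimits_{j\ge0}a_jf_j=\mathsf E\,\sigma_{\tau_i-1}(f).
\end{equation}

\begin{theorem}\label{thm:formula}
In Problem 1, let $0<\gamma\le1$. If $p=1$, then $\kappa_i=1$. If $p\ge2$, then
\begin{equation}\label{eq:formula}
\kappa_i=\max_{f\in\mathcal B}\ \mathsf E\,\sigma_{\tau_i-1}(f),
\end{equation}
and inputs of constant norm $\sqrt\varphi$ suffice to approach this value.
\end{theorem}

In particular, $\kappa_i$ does not depend on $n$, $A_0$, $\mathbf S$ or $\varphi$. The formula also decides when a node never exceeds its initial error.

\begin{corollary}\label{cor:one}
In Problem 1, let $p\ge2$ and $0<\gamma\le1$. Then $\kappa_i=1$ if and only if $1+2\sum_{j\ge1}a_j\cos j\theta\ge0$ for all $\theta$. Every node more than $r$ edges away from the source has $\kappa_i>1$.
\end{corollary}

\subsection{The Worst Directed Network}
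Write $(1-\zeta)^{-1/2}=\sum_j\alpha_j\zeta^j$, so that $\alpha_j=4^{-j}\binom{2j}{j}$, and set
\[
G_t\coloneqq\sum_{j=0}^t\alpha_j^2=\frac1\pi\log(t+1)+O(1),\qquad
q_t(\zeta)\coloneqq\sum_{j=0}^t\alpha_j\zeta^j,\qquad
\Lambda_t(\zeta)\coloneqq\frac{\zeta^tq_t(1/\zeta)}{q_t(\zeta)} .
\]

\begin{lemma}[Landau \cite{Lan}]\label{lem:landau}
The function $\Lambda_t$ is a real Blaschke product of degree $t$. For $f\in\mathcal B$, with $\zeta=e^{\ii\theta}$,
\begin{equation}\label{eq:landau}
\sigma_t(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\zeta^{-t}q_t^2\,d\theta=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\overline{\Lambda_t}\,|q_t|^2\,d\theta .
\end{equation}
Hence $|\sigma_t(f)|\le G_t$ and $\sigma_t(\Lambda_t)=G_t$.
\end{lemma}

This gives $\kappa_i\le\mathsf E\,G_{\tau_i-1}$. That bound is arbitrarily large already for two nodes that listen mostly to each other. To do better, we use the fact that $f(\mathcal T)$ depends on at most $m$ interpolation data of $f$. The maximum in \eqref{eq:formula} is therefore attained at a Blaschke product of degree below $m$. The next lemma, which is the main technical step, shows that longer sums gain nothing for such a function.

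\begin{lemma}[Landau's inequality by degree]\label{lem:degree}
Let $\ell\ge400$ and let $b$ be a real Blaschke product of degree at most $\ell$. Then
\[
|\sigma_t(b)|\le G_\ell-\tfrac1{100}\bigl(1-\ell/t\bigr)\qquad\text{for all }t>\ell .
\]
Consequently $|\sigma_t(b)|\le G_\ell$ for all $t\ge0$, with strict inequality for $t\ne\ell$.
\end{lemma}

In systems terms, $G_\ell$ is the highest peak of the step response of a stable real all-pass filter of order $\ell\ge400$.

\begin{theorem}\label{thm:directed}
In Problem 1, let $p\ge2$, $0<\gamma\le1$ and $r\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $m>400$, then $\kappa_i\le G_{m-1}$ at every node of every network. Equality holds if and only if $\gamma=r=1$, the network is the directed path, and $i$ is its last node.
\item If $m\le400$, then $\kappa_i<3$.
\item On the directed path with $r=1$, $\kappa_m\ge\frac1{2\pi}\log m-O(\log\log m)$ as $m\to\infty$, uniformly in $\gamma$.
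\end{enumerate}
\end{theorem}

Thus no arrangement of cycles and weak source links on $m>400$ nodes is as harmful as a plain chain. By (iii), lowering the common gain does not remove the logarithm.

\subsection{The Worst Undirected Network}
Symmetry of the weights reduces the worst overshoot exponentially, but does not make it bounded.

\begin{theorem}\label{thm:undirected}
In Problem 1, let $p\ge2$. Let $\kappa^{\mathrm u}(m)$ be the supremum of $\kappa_i$ over all networks with $m$ sensing nodes that satisfy \eqref{eq:undirected}, all nodes $i$, all $\gamma\in(0,1]$ and all $r\ge1$. Then, as $m\to\infty$,
\[
\kappa^{\mathrm u}(m)=\frac1\pi\log\log m+O(\log\log\log m).
\]
This growth is achieved by symmetric weights on a forest, with $\gamma=r=1$.
\end{theorem}

This completes the analysis for a known state matrix. When $A_0$ is unknown, the regressors differ between nodes and the recursion is nonlinear.

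\section{Overshoot for Problem 2}
For small uncertainty the regressors nearly agree, and the same constants govern the transient.

\begin{corollary}\label{cor:full}
Let $p\ge2$ and $0<\gamma\le1$. Apply \eqref{eq:law2} with $x_{i,0}=x_{0,0}$ for all $i$ and $[A_0,B_0]=[A_\ast,B_\ast]-h\Delta$, where $\|\Delta\|_F=1$. For each fixed $\Delta$, $x_{0,0}$, input sequence and time $k$,
\[
\lim_{h\downarrow0}\|\Xi_{i,k}\|_F/h\le\kappa_i .
\]
If $A_\ast$ is Schur-stable, the supremum of these limits equals $\kappa_i$.
\end{corollary}

\begin{remark}
The limit is not claimed to be uniform in $k$, and we make no global convergence claim for \eqref{eq:law2}.
\end{remark}

\section{Examples}
We evaluate \eqref{eq:formula} on the three four-node topologies of \cite{WHS}, with $p\ge2$ and $\gamma=r=1$. The star has $\mathbb A_m=0$. The cyclic network gives weight $0.4$ to the source and $0.3$ to each of two neighbors. In both cases $\mathbf 1_m$ is an eigenvector of $\mathcal T$, so there is no overshoot. On the path $\tau_i=i$, so $\kappa_i=G_{i-1}$.

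\begin{center}
\begin{tabular}{lcccc}
\toprule
Topology&$\kappa_1$&$\kappa_2$&$\kappa_3$&$\kappa_4$\\
\midrule
Star&1&1&1&1\\
Cyclic&1&1&1&1\\
Path&1&$5/4$&$89/64$&$381/256$\\
\bottomrule
\end{tabular}
\end{center}

Two steps already show the effect on the path. Take $n=1$, $p=2$, $\varphi\le1$, $\Psi_\ast=[1,-2]$, $u_0=[1,0]^\top$ and $u_1=[1,1]^\top$. Then $\Psi_{1,1}=[0,-2]$, $\Psi_{2,1}=[1,-2]$ and $\Psi_{2,2}=[\frac12,-\frac52]$. The squared error of node 2 has grown by $30\%$. On the other hand, Theorem~\ref{thm:directed} keeps the overshoot below $5.5$ on every network of up to $10^6$ nodes.

The gain range $(0,2)$ of \cite{WHS} does not survive the truncation. With $\gamma=1.3$, as used there, and $r=1$, the cyclic network gives $\mathcal T$ the eigenvalue $-1.08$.

\section{Conclusion and Future Work}
We determined the transient cost of replacing the inverse Laplacian in a normalized adaptive law by neighbor exchanges. In Problem 1, with at least two inputs and a gain in $(0,1]$, convergence is retained. The worst parameter overshoot grows like $\pi^{-1}\log m$ over directed networks and like $\pi^{-1}\log\log m$ over undirected ones. For $m>400$ the directed value is exactly $G_{m-1}$.

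We expect Lemma~\ref{lem:degree} to give the bound $G_\ell$ in every degree, which would make the path worst for every $m$, but we have not proved this. Bounds under disturbances, and bounds for Problem 2 beyond first order, also remain open.

\appendix
\section{Proofs}

\textbf{Proof of Proposition~\ref{prop:conv}:}
Let $\rho(\mathcal T)<1$. Choose $P\succ0$ with $\mathcal T^\top P\mathcal T-P=-I_m$, and put $V_k=\tr[\bar\Psi_k^\top(P\otimes I_n)\bar\Psi_k]$. Write $\Pi_k=svv^\top$ with $\|v\|=1$ and $s\in[0,1]$. The step \eqref{eq:rec} leaves $\bar\Psi_k$ unchanged on $v^\perp$ and replaces $y=\bar\Psi_kv$ by $(1-s)y+s(\mathcal T\otimes I_n)y$. By convexity,
\begin{equation}\label{eq:V}
V_{k+1}-V_k\le-s\|y\|^2=-\|\bar\epsilon_{k+1}\|^2/N_k .
\end{equation}
For bounded inputs this gives $\bar\epsilon_k\to0$, and \eqref{eq:error} gives $\bar e_k\to0$.

Conversely, a constant input of norm $\sqrt\varphi$ yields $\bar\epsilon_{k+1}=(\mathcal T^k\otimes I_n)\bar\epsilon_1$ with $\bar\epsilon_1$ arbitrary. Since $\mathbb L$ is invertible, $\bar e_k\to0$ forces $\bar\epsilon_k\to0$, so $\rho(\mathcal T)<1$. Finally, $\rho(\mathcal T)\le1-\gamma+\gamma\rho(\mathbb A_m)^r<1$ for $\gamma\in(0,1]$.

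\medskip
\textbf{Proof of Theorem~\ref{thm:formula}:}
Define
\[
F_k(\zeta)\coloneqq(I_p-\Pi_0+\zeta\Pi_0)\cdots(I_p-\Pi_{k-1}+\zeta\Pi_{k-1})=\sum\nolimits_jF_{k,j}\zeta^j .
\]
Induction in \eqref{eq:rec} gives $\bar\Psi_k=\sum_j(\mathcal T^j\otimes I_n)\bar\Psi_0F_{k,j}$. Since $\bar\Psi_0=\mathbf 1_m\otimes\Psi_\ast$,
\[
\Psi_{i,k}=\Psi_\ast M,\qquad M\coloneqq\sum\nolimits_ja_jF_{k,j}.
\]
If $p=1$, the $F_{k,j}$ are nonnegative and sum to one. Then $0\le M\le1$ and $\kappa_i=1$.

\emph{Upper bound.} For $|\zeta|\le1$, each factor of $F_k$ is a normal matrix with eigenvalues in the closed unit disc. Hence $f=x^\top F_ky\in\mathcal B$ for all real unit vectors $x,y$. As $x^\top My=\sum_ja_jf_j$, the spectral norm of $M$ is at most the right side of \eqref{eq:formula}. The maximum there exists because $\mathcal B$ is compact under coefficientwise convergence and $\sum_ja_j<\infty$.

\emph{Lower bound.} Using only two input coordinates, we may take $p=2$. The Fej\'er means of a member of $\mathcal B$ lie in $\mathcal B$ and converge to it coefficientwise. So it suffices to treat a polynomial $f\in\mathcal B$. By the Fej\'er--Riesz theorem there is a real polynomial $g$ with $|f|^2+|g|^2=1$ on the unit circle.

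Write $R=[f,g]=\sum_{j=0}^dR_j\zeta^j$ with $R_d\ne0$. If $d\ge1$, the top coefficient of $R(\zeta)R(1/\zeta)^\top=1$ gives $R_dR_0^\top=0$. Let $\Pi$ be the orthogonal projector onto the line through $R_d^\top$. Then $R_0\Pi=0$ and $R_d(I_2-\Pi)=0$. Therefore $\tilde R=R(I_2-\Pi+\zeta^{-1}\Pi)$ is a real polynomial row of degree below $d$ with unit norm on the circle, and $R=\tilde R(I_2-\Pi+\zeta\Pi)$.

Repeating this step gives $R=x^\top F_k$, where $x$ is a unit vector and each $\Pi_l=v_lv_l^\top$ is a rank-one orthogonal projector. Take $u_l=\sqrt\varphi\,v_l$ and $\Psi_\ast=cx^\top$ with a unit vector $c\in\mathbb R^n$. Then $\|\Psi_{i,k}\|_F=\|x^\top M\|$, and the first entry of $x^\top M$ is $\sum_ja_jf_j$.

\medskip
\textbf{Proof of Corollary~\ref{cor:one}:}
Put $a(\theta)=1+2\sum_{j\ge1}a_j\cos j\theta$. Then $\sum_ja_jf_j=\frac1{2\pi}\int f(e^{\ii\theta})a(\theta)\,d\theta$, so $a\ge0$ implies $\kappa_i=1$.

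Conversely, let $\kappa_i=1$ and $0<s<1$. The bounded function $g(\zeta)=1+2\sum_{j\ge1}s^j\cos(j\theta)\zeta^j$ has positive real part, so $e^{-hg}\in\mathcal B$ for $h>0$. Hence $1-h\sum_ja_jg_j+O(h^2)\le1$. Letting $h\downarrow0$ and then $s\uparrow1$ gives $a(\theta)\ge0$.

If $i$ is more than $r$ edges from the source, then $a_1=1$ and $\int(1-\cos\theta)a(\theta)\,d\theta=0$. This is impossible for a continuous $a\ge0$ with mean one.

\medskip
\textbf{Proof of Lemma~\ref{lem:degree}:}
Fix $t>\ell$, and write $q=q_t$ and $\zeta=e^{\ii\theta}$ with $0\le\theta\le\pi$. Since $-b$ is also a real Blaschke product, it suffices to bound $\sigma_t(b)$ from above. We use the Wallis bounds $1/(4j)\le\alpha_j^2\le1/(\pi j)$ for $j\ge1$.

\emph{Step 1: the cost of missing winding.} Write $\Lambda_t(\zeta)=e^{\ii\chi(\theta)}$ and $b(\zeta)=e^{\ii\beta(\theta)}$ with smooth phases. Then $\chi(0)=0$, $\chi(\pi)=\pi t$ and $\chi'>0$. Also $\beta(0)\in\pi\mathbb Z$, $\beta'\ge0$ and $\beta(\pi)-\beta(0)\le\pi\ell$. Put $\psi=\chi-\beta$ and $\omega=|q|^2/\chi'$. By \eqref{eq:landau},
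\[
G_t-\sigma_t(b)=\frac1\pi\int_0^\pi(1-\cos\psi)\,\omega\,\chi'\,d\theta .
\]
For $0\le j\le t$, define $\theta_j$ by $\chi(\theta_j)=\pi j$, and let $\omega_j=\min_{[0,\theta_j]}\omega$. We have $\chi'\ge\psi'$ and $\psi(\theta_j)\ge\psi(0)+\pi(j-\ell)$, where $\psi(0)\in\pi\mathbb Z$. Since $x-\sin x$ is increasing,
\[
C_j\coloneqq\frac1\pi\int_0^{\theta_j}(1-\cos\psi)\chi'\,d\theta\ \ge\ \frac1\pi\bigl[\psi-\sin\psi\bigr]_0^{\theta_j}\ \ge\ j-\ell .
\]
Moreover $C_j\ge0$, and the $\omega_j$ are positive and nonincreasing. Summation by parts gives
\[
G_t-\sigma_t(b)\ge\sum_{j=1}^t\omega_j(C_j-C_{j-1})\ge\sum_{j=\ell+1}^t\omega_j .
\]
Equivalently,
\begin{equation}\label{eq:cost}
\sigma_t(b)\le G_\ell-\sum_{j=\ell+1}^t(\omega_j-\alpha_j^2).
\end{equation}

\emph{Step 2: a lower bound on $\omega$.} Put $y=(t+1)|1-\zeta|$ and $H(s)=s-2.31s^{3/2}$. We claim that
\begin{equation}\label{eq:omega}
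\omega\ge1/800\quad\text{if }y\le13,\qquad\qquad\omega\ge H(1/y)\quad\text{if }y\ge13 .
\end{equation}
Since $\chi=t\theta-2\arg q$, we have $\chi'=t-2\Re(\zeta q'/q)$.

If $y\le1$, then $t\theta\le\pi/2$, so all terms of $q$ and of $\zeta q'$ lie in the closed first quadrant. Hence $\chi'\le t$ and $|q|^2\ge q(1)^2/2\ge t^2\alpha_t^2/2\ge t/8$. Thus $\omega\ge1/8$.

Now let $y\ge1$, and put $\varepsilon=\alpha_t|1-\zeta|^{-1/2}$. Then $\varepsilon^2\le(t+1)/(\pi ty)\le1/(3y)$. The $\alpha_j$ are the moments of the arcsine law $\mu$ on $[0,1]$, and $|1-x\zeta|\ge x|1-\zeta|$ for $x\in[0,1]$. Therefore
\[
\bigl|(1-\zeta)^{-1/2}-q\bigr|=\Bigl|\int_0^1\frac{(x\zeta)^{t+1}}{1-x\zeta}\,d\mu(x)\Bigr|\le\frac{\alpha_t}{|1-\zeta|},
\qquad\text{so}\qquad|q|\ge\frac{1-\varepsilon}{|1-\zeta|^{1/2}} .
\]
Comparing coefficients shows that $2(1-\zeta)q'=q-(2t+1)\alpha_t\zeta^t$. Together with $\Re\frac{\zeta}{1-\zeta}=-\frac12$, this gives
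\[
\chi'=\Bigl(t+\frac12\Bigr)\Bigl(1+2\alpha_t\Re\frac{\zeta^{t+1}}{(1-\zeta)q}\Bigr)\le(t+1)\frac{1+\varepsilon}{1-\varepsilon}\le\frac{t+1}{(1-\varepsilon)^2}.
\]
Hence $\omega\ge(1-\varepsilon)^4/y$. For $y\le13$ this is at least $(1-3^{-1/2})^4/13>1/800$. It is also at least $(1-4\varepsilon)/y\ge H(1/y)$, because $4/\sqrt3<2.31$. This proves \eqref{eq:omega}.

\emph{Step 3: locating $\theta_j$.} Since the $\alpha_j$ decrease, $(1-\zeta)q=1-\sum_{j=1}^{t+1}c_j\zeta^j$ with $c_j>0$ and $\sum_jc_j=1$. So $(1-\zeta)q$ has positive real part on the closed disc, except at $1$. For $\theta>0$ it follows that
\[
\arg q=\arg[(1-\zeta)q]-\arg(1-\zeta)\le\frac\pi2+\frac{\pi-\theta}2,\qquad\text{so}\qquad\chi(\theta)\ge(t+1)\theta-2\pi .
\]
Thus $\theta_j/2\le X_j\coloneqq\frac{\pi(j+2)}{2(t+1)}<1.6$. We have $1/\sin x\ge1/x+x/6$ on $(0,\pi)$, and the right side decreases on $(0,\sqrt6]$. Since $y=2(t+1)\sin(\theta/2)$, for $0<\theta\le\theta_j$ we obtain
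\[
\frac1y\ \ge\ s_j\coloneqq\frac{1+X_j^2/6}{\pi(j+2)}=\frac1{\pi(j+2)}+\frac{\pi(j+2)}{24(t+1)^2}.
\]
For $j>\ell\ge400$ we have $s_j<1/800$. As $H$ increases on $[0,1/13]$, \eqref{eq:omega} gives $\omega_j\ge H(s_j)$.

\emph{Step 4: summation.} On $[0,1/800]$ we have $H'\ge0.87$. For $\ell<j\le t$, therefore,
\begin{align*}
\omega_j-\alpha_j^2&\ge\frac{0.87\pi(j+2)}{24(t+1)^2}+H\Bigl(\frac1{\pi(j+2)}\Bigr)-\frac1{\pi j}\\
&\ge\frac{0.87\pi(j+2)}{24(t+1)^2}-\frac2{\pi j^2}-\frac{2.31}{(\pi j)^{3/2}}
\ \ge\ \frac{0.87\pi(j+2)}{24(t+1)^2}-\frac{0.45}{j^{3/2}} .
\end{align*}
Finally,
\[
\sum_{j=\ell+1}^t\frac{j+2}{(t+1)^2}=\frac{(t-\ell)(t+\ell+5)}{2(t+1)^2}\ge\frac{1-\ell/t}2,\qquad
\sum_{j=\ell+1}^tj^{-3/2}\le\frac{2(1-\sqrt{\ell/t})}{\sqrt\ell}\le\frac{1-\ell/t}{10}.
\]
The sum in \eqref{eq:cost} is thus at least $(0.056-0.045)(1-\ell/t)$, which proves the first claim. For $t\le\ell$, Lemma~\ref{lem:landau} gives $|\sigma_t(b)|\le G_t$, and the second claim follows.

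\medskip
\textbf{Proof of Theorem~\ref{thm:directed}:}
We use the following form of the Nevanlinna--Pick theorem \cite{Sar}. Given $m$ Hermite interpolation conditions in the open unit disc, the analytic interpolant of least supremum norm is unique, and it is a constant multiple of a Blaschke product of degree at most $m-1$.

Let $f$ attain \eqref{eq:formula}. Interpolate it at the eigenvalues of $\mathcal T$, counted with algebraic multiplicity. The data are symmetric under conjugation, so by uniqueness the least interpolant has real coefficients. Thus $f(\mathcal T)=c\,b(\mathcal T)$, where $0\le c\le1$ and $b$ is a real Blaschke product of degree at most $m-1$. With $\ell=\max\{m-1,400\}$, \eqref{eq:stop} and Lemma~\ref{lem:degree} give
\[
\kappa_i=c\,\mathsf E\,\sigma_{\tau_i-1}(b)\le G_\ell .
\]
This is the bound in (i). It also proves (ii), since
\[
G_{400}\le G_3+\frac1\pi\sum_{j=4}^{400}\frac1j\le\frac{381}{256}+\frac1\pi\log\frac{400.5}{3.5}<3 .
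\]

On the path with $\gamma=r=1$ we have $\tau_m=m$, so $\kappa_m=G_{m-1}$ by Lemma~\ref{lem:landau}. Conversely, suppose that equality holds in (i). The strict inequality in Lemma~\ref{lem:degree} forces $\tau_i=m$ almost surely. A trajectory of positive probability cannot repeat a node, since deleting the loop would give a shorter trajectory of positive probability. So it visits all nodes, and we label them $m,m-1,\dots,1$ in the order of the visits. By the Markov property, $\tau_j=j$ almost surely for every $j$. Hence $\mathcal T$ is the matrix of the directed path. Its diagonal vanishes, so $\gamma=1$ and $\mathcal T=\mathbb A_m^r$. Then $\mathbb A_m$ is nilpotent and $\mathbb A_m^{r(m-1)}\ne0$, so $r=1$.

For (iii), $\tau_m$ is a sum of $m$ independent geometric variables. It has mean $m/\gamma$ and variance at most $m/\gamma^2$. Put $J=\lceil\sqrt{m\log m}/\gamma\rceil$ and write $\lfloor m/\gamma-J/2\rfloor=\ell J+s$ with integers $\ell$ and $0\le s<J$. Then $\ell\sim\sqrt{m/\log m}$ uniformly in $\gamma$. Take $f(\zeta)=\zeta^s\Lambda_\ell(\zeta^J)$. For large $m$, Lemma~\ref{lem:degree} gives $|\sigma_t(f)|\le G_\ell$ for all $t$. Moreover, $\sigma_{\tau_m-1}(f)=G_\ell$ whenever $|\tau_m-m/\gamma|<J/2$. By Chebyshev's inequality this fails with probability at most $4/\log m$. Hence $\kappa_m\ge(1-8/\log m)G_\ell$, which proves (iii).

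\medskip
\textbf{Proof of Theorem~\ref{thm:undirected}:}
Let $m$ be large. All implied constants are absolute.

\emph{Lower bound.} Put $D=\lfloor\log m/(2\log\log m)\rfloor$. Take a rooted tree with $D$ levels in which every non-leaf has $D^2$ children. It has at most $D^{2D}\le m$ nodes. Give each edge the weight $1/(D^2+1)$ in both directions, and give each node's remaining weight to the source. The other sensing nodes listen only to the source.

Let $\gamma=r=1$. The walk from the root descends to a leaf and then enters the source, in exactly $D$ steps, with probability $(D^2/(D^2+1))^D\ge1-1/D$. Taking $f=\Lambda_{D-1}$ in \eqref{eq:formula} and using Lemma~\ref{lem:degree} on the complementary event,
\[
\kappa^{\mathrm u}(m)\ge(1-2/D)\,G_{D-1}=\tfrac1\pi\log\log m-O(\log\log\log m).
\]

\emph{Upper bound.} As before, it suffices to treat a polynomial $f\in\mathcal B$. We replace $f$ by a function $g$ that is close to it on $(-1,1)$ and varies slowly on the circle.

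Put $K=\log m$ and $K'=K(1+\log K)$. Let $V$ be the de la Vall\'ee Poussin kernel on $\mathbb R$ whose Fourier transform $\hat V(\xi)$ is $1$ for $|\xi|\le K$, is $0$ for $|\xi|\ge K'$, and is linear in between. It is a combination of two Fej\'er kernels, so
\[
\|V\|_1\le\nu\coloneqq\frac{K'+K}{K'-K}=1+\frac2{\log K}.
\]
The map $s\mapsto\tanh(s/2)$ takes the strip $|\Im s|<\pi/2$ conformally onto the unit disc. Put $\Phi(s)=f(\tanh(s/2))$, and define $g$ by
\[
g(\tanh(s/2))=\int_{\mathbb R}V(x)\Phi(s-x)\,dx .
\]
Then $g$ is analytic on the disc and $|g|\le\nu$. On each boundary line of the strip, the right side has spectrum in $[-K',K']$, and $|ds/d\theta|=1/|\sin\theta|$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Bigl|\frac d{d\theta}g(e^{\ii\theta})\Bigr|\le\frac{\nu K'}{|\sin\theta|},\qquad0<|\theta|<\pi .
\end{equation}

On the real axis, the Poisson formula for the strip reads $\Phi=Q*\tilde\Phi$. Here $\tilde\Phi$ is the mean of the two boundary functions, so $|\tilde\Phi|\le1$, and $\hat Q(\xi)=1/\cosh(\pi\xi/2)$. The function $U=(1-\hat V)\hat Q$ vanishes on $[-K,K]$ and satisfies $|U|+|U'|=O(e^{-\pi|\xi|/2})$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
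\[
\sup_{(-1,1)}|f-g|\le\|Q-V*Q\|_1=O(\|U\|_2+\|U'\|_2)=O(e^{-\pi K/2})=O(1/m).
\]
By \eqref{eq:undirected}, $\mathcal T$ is self-adjoint for the inner product $\sum_jd_jx_jy_j$, and its spectrum lies in $(-1,1)$. Therefore
\begin{equation}\label{eq:close}
\bigl|[(f-g)(\mathcal T)\mathbf 1_m]_i\bigr|\le\Bigl(\sum\nolimits_jd_j/d_i\Bigr)^{1/2}\sup_{(-1,1)}|f-g|=O(1).
\end{equation}

It remains to bound $\sigma_t(g)$ uniformly in $t$. We use integration by parts, in the manner of \cite{LT}. Let $N=t+1$ and $Z(\zeta)=(\zeta+\dots+\zeta^N)/N$. Since $(\zeta-Z)/(1-\zeta)$ is a polynomial that vanishes at $0$,
\[
\sigma_t(g)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\zeta)\,\frac{\zeta^{-t}-Z(\zeta)}{1-\zeta}\,d\theta .
\]
The kernel has modulus at most $\min\{2N,2/|1-\zeta|\}$. So the ranges $|\theta|\le1/N$ and $|\theta|\ge\pi/2$ contribute $O(1)$. On the remaining range, $Z/(1-\zeta)=O(1/(N\theta^2))$ also contributes $O(1)$. What is left is
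\[
\frac{\ii}{2\pi}\int_{1/N\le|\theta|\le\pi/2}\frac{g(e^{\ii\theta})}{2\sin(\theta/2)}\,e^{-\ii(t+1/2)\theta}\,d\theta .
\]
The part with $|\theta|\le K'/N$ has modulus at most $\frac\nu\pi\log K'+O(1)$. On the part with $|\theta|\ge K'/N$, if it is nonempty, the fraction is $O(1/|\theta|)$ and has derivative $O(K'/\theta^2)$ by \eqref{eq:bern}. One integration by parts bounds this part by $O(1)$. With \eqref{eq:stop} and \eqref{eq:close}, we conclude that
\[
\kappa_i\le\tfrac\nu\pi\log K'+O(1)=\tfrac1\pi\log\log m+O(\log\log\log m).
\]

\medskip
\textbf{Proof of Corollary~\ref{cor:full}:}
Let $x_k^\ast$ be the trajectory of $(A_\ast,B_\ast)$ from $x_{0,0}$, and put $\eta_k=[x_k^{\ast\top},u_k^\top]^\top$. Initially $\bar e_0=0$ and $\Xi_{i,0}=h\Delta$. Use \eqref{eq:error}, \eqref{eq:law2} and $\bar\xi_k=(\mathbb L^{-1}\otimes I_n)\bar e_k$. Induction gives, for each fixed $k$,
\[
\bar e_k=O(h),\qquad\Xi_{i,k}=O(h),\qquad\eta_{i,k}=\eta_k+O(h).
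\]
Since $(\mathcal S-\mathcal S_\ast)\bar e_k=O(h^2)$, we obtain $\bar\varrho_{k+1}=[(I_m-\mathbb A_m^r)\otimes I_n]\bar\Xi_k\eta_k+O(h^2)$. Hence $\bar\Xi_k/h$ converges to the solution of \eqref{eq:rec} with input $\eta_k\in\mathbb R^{n+p}$ and initial value $\mathbf 1_m\otimes\Delta$. Theorem~\ref{thm:formula} gives the upper bound.

Now let $A_\ast$ be Schur-stable. Choose $\Psi_\ast$ with $\|\Psi_\ast\|_F=1$ and a finite input list that nearly attain $\kappa_i$ in Problem 1. Take $\Delta=[0,\Psi_\ast]$ and $x_{0,0}=0$, and insert $J$ zero inputs between consecutive entries of the list. During these pauses, the limit recursion leaves the last $p$ columns unchanged. By \eqref{eq:V}, it acts on the first $n$ columns by a linear map whose norm is bounded independently of $J$. At each instant of the original list, $x_k^\ast\to0$ as $J\to\infty$. By induction over these finitely many instants, the first $n$ columns tend to zero and the last $p$ tend to their values in Problem 1. The supremum is therefore $\kappa_i$.

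\end{document}
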